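# Online PCA Against a Moving Benchmark: The Deterministic Competitive Ratio Is Linear in the Rank, up to Logarithms of the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online subspace selection (online PCA) when the offline benchmark may change its subspace. The learner and the benchmark both hold $m$-dimensional subspaces of $\mathbb R^d$. Both pay the compression loss of each data point and the Frobenius distance between consecutive projectors. For any $N$ points in the unit ball, we give a deterministic algorithm whose competitive ratio and additive term are $m\log^{O(1)}N$. It uses no extra dimensions, and the bound does not depend on $d$. Deterministic learners have ratio at least $m+1$ even against a fixed subspace, so this is optimal up to the logarithmic factors. The same bound follows for subspace paging, where every request must lie in the current subspace. We also show that against the usual convex relaxation of the benchmark, every deterministic learner has ratio $\Omega(m^{3/2})$. Our algorithm is not computationally efficient.

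## 1 Introduction

Competitive analysis began with list update and paging. Sleator & Tarjan (1985) showed that a deterministic cache of size $m$ can stay within a factor $m$ of an offline cache that knows the future, and that no smaller factor is possible. Their benchmark changes its contents whenever it likes and pays for doing so.

Online PCA replaces a set of $m$ pages by an $m$-dimensional subspace. Anonymous (n.d.) proposed to study it through the competitive ratio, with representation learning as the application. That paper gives a bound of $O(dL^*+d^2)$ for Follow-The-Leader (FTL) under two assumptions on the data, where $L^*$ is the loss of the best *fixed* subspace. A fixed subspace is a weak benchmark when the representation drifts. This suggests the following question:

*Does the Sleator–Tarjan theorem hold for subspaces, against a benchmark that moves?*

There is a good reason to doubt it. Subspaces can rotate by small angles. An adversary can reveal one small rotation a coordinate at a time, so that the learner travels $\sqrt m$ times as far as the benchmark. Separately, a deterministic learner loses a factor $m$ because the adversary knows which direction it has left out. Against a *fractional* benchmark, which may hold a mixture of projectors, these two factors multiply to $m^{3/2}$ (Theorem 4).

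We show that against a benchmark holding actual subspaces they do not multiply. The ratio is $m\log^{O(1)}N$ (Theorem 1), which determines it as $m^{1+o(1)}$ whenever $\log N=m^{o(1)}$ and $N$ is large compared with the additive term.

Our algorithm, TRAP (TRacker And Pool), represents the directions it leaves out as expected gradients of functions of a Gaussian vector. A convex *tracker* supplies all but $O(\sqrt m)$ of them. The rest come from a *pool* of candidates for directions that the benchmark leaves out. The main new idea is to use the derivative of an exponential-weights distribution on this pool with respect to the Gaussian vector. This makes the movement cost independent of the size of the pool.

### 1.1 Related work

#### 1.1.1 Online PCA

Warmuth & Kuzmin (2008) and Nie et al. (2016) give randomized algorithms with small regret, working over mixtures of projectors. Yuan & Lamperski (2019) consider changing environments. These guarantees do not charge for the movement of the subspaces played. Woodruff & Zhou (2026) bound the total change of a subspace that approximates every prefix of a stream, which is a different objective. Duong et al. (2026) reduce lifelong linear bandits to online PCA with a small competitive ratio against a fixed subspace.

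#### 1.1.2 Chasing problems

Friedman & Linial (1993) introduced convex body chasing and the coordinate-by-coordinate adversary that we adapt in Theorem 4. In $D$ Euclidean dimensions, Steiner point methods achieve ratio $O(\min\{D,\sqrt{D\log N}\})$ (Bubeck et al., 2020; Argue et al., 2020b; Sellke, 2020). Christianson (2026) shows that the ratio is linear in $D$ when the horizon is unrestricted. Argue et al. (2020a) obtain dimension-free bounds for low-dimensional convex requests.

These results concern convex decision sets, so they do not produce subspaces. We borrow from them the principle that an averaged gradient of a monotone sequence of functions moves slowly, with a logarithmic loss from concentration. We also use exponential weights (Freund & Schapire, 1997). Our dichotomy between a spread and a frozen pool is inspired by the random energy model (Derrida, 1981).

| Result | Learner | Benchmark | Movement charged | Ratio |
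|---|---|---|---|---|
| Sleator & Tarjan (1985) | $m$ pages | moving, $m$ pages | Yes | $m$ |
| Anonymous (n.d.), under assumptions | subspace | fixed subspace | No | $O(d)$ |
| Sellke (2020), applied to mixtures | fractional | moving, fractional | Yes | $O(d\sqrt{\log N})$ |
| **Theorem 1** | subspace | moving subspace | Yes | $m\log^{O(1)}N$ |
| **Theorem 4** | subspace | moving, fractional | Yes | $\Omega(m^{3/2})$ |

Table 1: Deterministic competitive ratios.

## 2 Problem Setup

Let $1\le m<d$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ and $\|\cdot\|_1$ for the Frobenius and trace norms. The $i$-th largest singular value is $s_i(\cdot)$, and $\Pi_{\mathcal U}$ is the orthogonal projector onto $\mathcal U$.

**Online subspace selection with movement.** In round $n$, the learner chooses a rank-$m$ orthogonal projector $P_n$ and then sees $x_n\in\mathbb R^d$ with $\|x_n\|\le1$. Its cost is

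$$L_{N,Alg}=\sum_{n=1}^N\|x_n-P_nx_n\|^2+\sum_{n=1}^{N-1}\|P_{n+1}-P_n\|_F .$$

The benchmark $L_N^*$ is the minimum of this expression over all sequences of rank-$m$ projectors, chosen in hindsight. A guarantee $L_{N,Alg}\le aL_N^*+a'$ has ratio $a$ and additive term $a'$.

**Fractional benchmark.** The value $L_N^{\rm frac}\le L_N^*$ is defined in the same way over matrices $0\preceq Q_n\preceq I$ of trace $m$, with loss $x_n^\top(I-Q_n)x_n$.

**Subspace paging.** Here a unit vector $x_n$ is shown first, and both players must satisfy $P_nx_n=x_n$. Only movement is charged.

## 3 The Competitive Ratio Against a Moving Benchmark

### 3.1 Upper bound

**Theorem 1.** *There is an absolute constant $c$ with the following property. For all $1\le m<d$ and $N\ge2$, a deterministic algorithm that knows $m$ and $N$ satisfies, on every sequence in the unit ball,*

$$L_{N,Alg}\le m\,(c\log N)^c\,(L_N^*+1).$$

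**Corollary 2.** *The same bound, with a larger $c$, holds for subspace paging with $N$ requests.*

The exponent $c$ is large and has not been optimized. The algorithm evaluates Gaussian integrals exactly, solves nonconvex problems, and may store exponentially many vectors. The proofs are in Appendices A–D.

### 3.2 Lower bounds

The dependence on $m$ is optimal by a known argument (Warmuth & Kuzmin, 2008; Sleator & Tarjan, 1985).

**Proposition 3.** *Every deterministic learner has a sequence with $L_{N,Alg}\ge N$ and $L_N^*\le N/(m+1)$. In subspace paging, it has a sequence on which it pays at least $N-1$ and the benchmark pays at most $\sqrt2N/m$.*

The next theorem shows that Theorem 1 cannot be proved by comparing the learner with the convex relaxation.

**Theorem 4.** *Let $T=\lfloor N/(2m^2)\rfloor$. Every deterministic learner has a sequence with*

$$L_{N,Alg}\ge T/8\qquad\text{and}\qquad L_N^{\rm frac}\le16\,T\,m^{-3/2}.$$

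Both are proved in Appendix E.

## 4 Algorithm

A learner that never moves pays at most $N$. We may therefore assume that $N\ge m$ and that $N$ exceeds a large absolute constant. For a large absolute constant $C_0$, set

$$\Lambda=C_0\log N,\quad \tau=\Lambda^{-12},\quad \varepsilon=\tau^6,\quad \zeta=\tau^4,\quad \rho=\Lambda^2\sqrt m,\quad k=\lceil\sqrt m/\tau^3\rceil .$$

We write $a\lesssim a'$ if $a\le\Lambda^{O(1)}a'$.

**High-level overview.** TRAP maintains a matrix $Y=[A,\ X]$ with $d$ rows and $s_{d-m}(Y)\ge\zeta$. Its columns are nearly orthogonal to the incoming data. Lemma 5 converts $Y$ into a projector.

Time is cut into *phases*. A phase ends in the first round in which the offline optimum of its own rounds exceeds $\varepsilon$. It suffices to pay $\lesssim m$ per phase.

Each phase first finds an $m$-dimensional subspace $\mathcal G_0$ that the data have explored. The benchmark can leave out only $O(\sqrt m)$ directions close to $\mathcal G_0$, and these are the hard directions. The tracker $A$ covers the others. The pool either supplies enough replacement columns $X$, or shrinks a subspace $\mathcal G\subseteq\mathcal G_0$ so that the bound on the number of hard directions halves.

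### 4.1 Fits and trackers

A *fit* has a window of consecutive rounds ending at the current round $n$, a radius $R$, and a weight $\omega\ge1$. For real coefficients $\lambda$ indexed by the window, let $V_i(\lambda)=\sum_{j\le i}\lambda_jx_j$. Call $\lambda$ *admissible* if $\|V_i(\lambda)\|\le R$ for all $i$. Define

$$\phi_n(w)=\max_{\lambda\text{ admissible}}\ \langle w,V_n(\lambda)\rangle-\tfrac12\|V_n(\lambda)\|^2-\tfrac1{2\omega}\|\lambda\|^2. \tag{1}$$

Let $\lambda(w)$ be the unique maximizer, $v(w)=V_n(\lambda(w))$, and $h(w)=w-v(w)$.

A *tracker* with parameters $(\mathcal G,\beta,R)$ uses a fit of radius $R$ and weight $1$. With $\Pi_\perp=I-\Pi_{\mathcal G}$ and $w\sim\mathcal N(0,\Pi_{\mathcal G}+\beta^2\Pi_\perp)$, it outputs

$$F=\mathbb E\,\nabla v(w),\qquad A=(I-F)\Pi_\perp .$$

Restarting a tracker empties its window, so that $A=\Pi_\perp$.

The *opening tracker* has parameters $(\{0\},1,\Lambda\sqrt m)$. The *main tracker* has parameters $(\mathcal G,m^{1/4},\sqrt m/\tau^4)$. Given the current value of an integer $\ell$ defined next, the main tracker is restarted whenever one of these conditions fails:

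- **(T1)** $A$ has at least $d-m-2\ell$ singular values of size at least $\tau/2$.
- **(T2)** $\|Fa\|\le\tau\|a\|$ on a subspace of $\mathcal G^\perp$ of dimension at least $d-m-16\sqrt m/\tau^2$.

### 4.2 The pool

**Layers.** The parameter $\ell$ starts at the power of two in $[\sqrt m,2\sqrt m)$, is halved repeatedly down to $1$, and finally becomes $0$. Each value is a *layer*. The main tracker is restarted when a layer begins. Layer $0$ has no pool and uses $X=0$.

A layer $\ell\ge1$ uses the fit whose window is the whole phase so far, with radius $\rho$ and weight $\ell$. Put $r=\rho/(4\sqrt\ell)$. A unit vector $a$ is *cheap* at round $n$ if

$$\|\Pi_\perp a\|\le\tau\quad\text{and}\quad\langle a,V_n(\lambda)\rangle\le\tau^2\big(r+\|\lambda\|/\sqrt\ell\big)\ \text{ for all admissible }\lambda. \tag{2}$$

Let $\mathcal S_n=\{\Pi_{\mathcal G}a: a\text{ is cheap}\}$. This set is symmetric under negation and shrinks as $n$ grows.

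**Levels.** A layer is divided into *levels*. A level has a finite symmetric list $\mathcal Y$, a size parameter $b$, and an accuracy $\delta$. It starts with weights $\pi(y)=1$ on $\mathcal Y$ and an empty next list $\mathcal Y'$.

The first level of a layer takes $\mathcal Y$ to be a smallest symmetric $\tau$-net of $\mathcal S_n$ contained in $\mathcal S_n$, with $b=r^2/100$ and $\delta=\tau$. The layer also keeps a subspace $\mathcal E$, initially $\{0\}$.

For standard Gaussian $w\in\mathbb R^d$, define

$$u_n(y,w)=r\langle w,y\rangle-\phi_n(w+ry)+\frac m2,\qquad \mu_w(y)\propto\pi(y)\exp\Big(\frac b{r^2}u_n(y,w)\Big).$$

Set $\kappa=b/r$, $\bar\mu=\mathbb E\,\mu_w$, and $C=\mathbb E\,\mathrm{Cov}_{y\sim\mu_w}(y)$. Given *labels* $z(y)\in\mathbb R^{3\ell}$, the pool outputs

$$X=\frac1\kappa\,\mathbb E\big[w\,f(w)^\top\big],\qquad f(w)=\sum_y\mu_w(y)z(y). \tag{3}$$

All labels are initially zero. We pad $X$ with zero columns to a fixed width.

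> **Algorithm 1: TRAP, one phase.**
>
> Start the opening tracker, with $X=0$. In each round, play the projector that Lemma 5 assigns to $Y$, observe $x_n$, and proceed as follows.
>
> 1. If the offline optimum of the phase now exceeds $\varepsilon$, reset $Y=[I,0]$ and end the phase.
> 2. Recompute $A$ and $X$ with the new round included, keeping weights and labels fixed.
> 3. If the opening tracker is running and $s_{m+1}(F)>1/2$, let $\mathcal G=\mathcal G_0$ be the span of the top $m$ eigenvectors of $F$. Switch to the main tracker and begin the first layer.
> 4. If the main tracker is running and (T1) or (T2) fails, restart it.
> 5. If $s_{d-m}(Y)<\zeta$, call Algorithm 2.

> **Algorithm 2: Refresh.**
>
> Repeat the following. First *prune*: set $\pi(y)=0$ whenever $\mathrm{dist}(y,\mathcal S_n)>\delta$. Then apply the first rule that fits.
>
> 1. *End the level* if $\sum_y\pi(y)<e^{-b}$. Let $\bar\Pi=\frac1b\sum\Pi_{\mathcal H}$, summed over this level's penalties. Add to $\mathcal E$ the eigenvectors of $\bar\Pi$ with eigenvalue at least $1/2$.
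>    - If $\mathcal Y'\neq\emptyset$, begin a level with list $\mathcal Y'$, size parameter $20\kappa^2+\Lambda$, and accuracy $401\delta$.
>    - Otherwise replace $\mathcal G$ by $\mathcal G\cap\mathcal E^\perp$ and begin the next layer. If that is layer $0$, return.
> 2. *Penalize* if some $\mathcal H\subseteq\mathcal G$ of dimension at most $k$ has $\mathbb E_{\bar\mu}\|\Pi_{\mathcal H}y\|^2>625\delta^2$. Multiply each $\pi(y)$ by $\exp(-\|\Pi_{\mathcal H}y\|^2)$.
> 3. *Promote* if $\mathrm{tr}\,C\le2500\delta^2$. Call $y\in\mathcal Y$ *heavy* if the closed ball of radius $200\delta$ around it has $\bar\mu$-mass at least $e^{-20\kappa^2}$. Add to $\mathcal Y'$ a maximal set of heavy points at pairwise distances above $400\delta$, together with their negatives. Set the weight of every heavy point to zero.
> 4. Otherwise choose labels by Lemma 14, recompute $X$, and return.

**Why the size of the pool does not matter.** A pool of $e^b$ points can shift its probability mass about $b$ times. The factor $1/\kappa=r/b$ in (3) cancels this. The columns of $X$ stay large as long as $\mu_w$ is spread out for typical $w$. If instead $w$ essentially determines $y$, then much of the pool lies in only $e^{O(b^2/r^2)}$ clusters. These are promoted to the next level, so the list size falls very quickly.

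## 5 Discussion and Future Work

For deterministic online PCA with Frobenius movement cost, letting the benchmark move raises the best competitive ratio by at most a polylogarithmic factor in the horizon. Relaxing the benchmark to mixtures raises it by a further factor of at least $\sqrt m$, up to logarithms.

Three questions remain open. We do not know whether the logarithmic factors can be removed, and the result of Christianson (2026) suggests caution. We do not know whether a polynomial-time algorithm can attain Theorem 1. Finally, we do not determine the optimal ratio for randomized learners.

## References

Anonymous. Competitive ratio and its application in sequential representation learning for multi-task linear bandits. Manuscript under review, n.d.

C. J. Argue, A. Gupta, and G. Guruganesh. Dimension-free bounds for chasing convex functions. *COLT*, 2020a.

C. J. Argue, A. Gupta, G. Guruganesh, and Z. Tang. Chasing convex bodies with linear competitive ratio. *SODA*, 2020b.

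S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke. Chasing nested convex bodies nearly optimally. *SODA*, 2020.

N. Christianson. A linear lower bound for convex body chasing in every norm. arXiv:2610.32670, 2026.

B. Derrida. Random-energy model: An exactly solvable model of disordered systems. *Physical Review B*, 24, 1981.

T. Duong, Z. Wang, and C. Zhang. Efficient algorithms for lifelong representation learning in linear bandits beyond task diversity. arXiv:2612.02637, 2026.

Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 55(1), 1997.

J. Friedman and N. Linial. On convex body chasing. *Discrete & Computational Geometry*, 9, 1993.

J. Nie, W. Kotłowski, and M. K. Warmuth. Online PCA with optimal regret. *JMLR*, 17, 2016.

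M. Sellke. Chasing convex bodies optimally. *SODA*, 2020.

D. D. Sleator and R. E. Tarjan. Amortized efficiency of list update and paging rules. *CACM*, 28(2), 1985.

M. K. Warmuth and D. Kuzmin. Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension. *JMLR*, 9, 2008.

D. P. Woodruff and S. Zhou. Consistent low-rank approximation. arXiv:2603.02148, 2026.

J. Yuan and A. Lamperski. Online adaptive principal component analysis and its extensions. *ICML*, 2019.

## A Rounding Matrices to Subspaces

We use Mirsky's inequality: in the Frobenius and trace norms, the distance between two matrices is at least the distance between their diagonal matrices of ordered singular values.

**Lemma 5.** *Let $Y_0=[I,0],Y_1,Y_2,\dots$ satisfy $s_{d-m}(Y_n)\ge\zeta$. There are rank-$m$ projectors $P_n$, determined by $Y_0,\dots,Y_{n-1}$, with*

$$L_{N,Alg}\lesssim\sum_n\Big(\min\{1,\|Y_{n-1}^\top x_n\|^2\}+\|Y_n-Y_{n-1}\|_F\Big).$$

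*Proof.* Let $G=(I-(YY^\top)^{1/2}/\zeta)_+$, which has rank at most $m$. It is the upper left block of $\psi\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}$ for $\psi(t)=(1-|t|/\zeta)_+$. A Lipschitz function acts on symmetric matrices with the same Lipschitz constant in Frobenius norm. Hence $\|\Delta G\|_F\le\sqrt2\|\Delta Y\|_F/\zeta$, where $\Delta$ denotes a change.

We maintain a projector $O$ of rank $d-m$ with $\|GO\|\le1/2$. Write $s_i=s_i(GO)$ and use the potential $\sum_{i\le m}s_i/\sqrt i$. It starts at zero, and a change of $G$ raises it by at most $\sqrt\Lambda\|\Delta G\|_F$.

Suppose $s_1>1/2$. Since $s_{m+1}=0$, some power of two $j\le m$ has $s_j-s_{2j}\ge1/\Lambda$. Let $J=\min\{2j-1,d-m\}$. Remove from the range of $O$ the top $J$ right singular vectors of $GO$. Replace them by $J$ orthonormal vectors of $\ker G$ that are orthogonal to the remaining range. These exist because $\dim\ker G\ge d-m$.

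The new singular values are $s_{J+1},s_{J+2},\dots$, so the potential falls by at least $\sqrt j/\Lambda$. The projector moves by at most $2\sqrt j$. We repeat this step until $s_1\le1/2$. It follows that

$$\sum\|\Delta O\|_F\le2\Lambda^{3/2}\sum\|\Delta G\|_F .$$

The matrix $Z=(I-G)O$ has rank $d-m$, and its pseudoinverse satisfies $\|Z^+\|\le2$. Play $P=I-H$, where $H=ZZ^+$. Then

$$\|Hx\|\le2\|(I-G)x\|\le2\|Y^\top x\|/\zeta,$$

which bounds the loss. For two such matrices, $(I-H')H=(I-H')(Z-Z')Z^+$, and the same holds with their roles exchanged. Thus $\|H-H'\|_F\le4\|Z-Z'\|_F$, which bounds the movement. ∎

Let $\tilde Y_n$ be the matrix just after step 2 of Algorithm 1. Then

$$\min\{1,\|Y_{n-1}^\top x_n\|^2\}\le2\|\tilde Y_n^\top x_n\|^2+2\|\tilde Y_n-Y_{n-1}\|_F. \tag{4}$$

We call $\|\tilde Y_n^\top x_n\|^2+\|\tilde Y_n-Y_{n-1}\|_F$ the *update cost*, and define it separately for the blocks $A$ and $X$ in the same way.

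## B Fits and Trackers

From now on we fix a phase, omit the round that ends it, and number its rounds from $1$. Fix projectors $Q_n$ whose total cost on these rounds is at most $\varepsilon$. Write $M_n=I-Q_n$ and $M=M_1$.

### B.1 Gaussian facts

Let $g$ be a standard Gaussian vector. We use these standard results (Boucheron et al., 2013).

- **Concentration.** For $K$-Lipschitz $f$, $\mathbb E e^{t(f-\mathbb Ef)}\le e^{t^2K^2/2}$ and $\Pr(f-\mathbb Ef\ge t)\le e^{-t^2/(2K^2)}$ for $t\ge0$.
- **Poincaré.** $\mathrm{Var}f\le\mathbb E\|\nabla f\|^2$.
- **Sudakov.** A $t$-separated set $\mathcal T$ has $t\sqrt{\log|\mathcal T|}\le O(1)\,\mathbb E\max_{a\in\mathcal T}\langle g,a\rangle$.

We also use integration by parts, $\mathbb E[gf]=\mathbb E\nabla f$, and Bessel's inequality, $\|\mathbb E[gf^\top]\|_F^2\le\mathbb E\|f\|^2$.

For vector-valued $f$ and scalar $f_0$,

$$\begin{aligned}\|\mathbb E[gf^\top]\|_F&\le\Lambda\,\mathbb E\|f\|+N^{-100}\|f\|_{L_2},\\ \|\mathbb E[f_0(gg^\top-I)]\|_F&\le\Lambda\,\mathbb E|f_0|+N^{-100}\|f_0\|_{L_2}.\end{aligned}\tag{5}$$

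To see this, test against a matrix $T$ with $\|T\|_F=1$. The variables $\|T^\top g\|$ and $|g^\top Tg-\mathrm{tr}\,T|$ have exponential tails with absolute constants. Split according to whether they exceed $\Lambda$, and apply Cauchy–Schwarz to the tail.

"With high probability" means with failure probability at most $N^{-200}$. All quantities integrated over failure events below have $L_2$ norm at most $N^{10}$, independently of $d$. The same is true of the functions to which we apply (5). The resulting errors sum to at most $N^{-50}$ over a phase. We call them negligible and absorb them in the stated bounds.

### B.2 Basic properties

**Lemma 6.** *For any fit, $\phi_n$ is nonnegative, even, convex and nondecreasing in $n$, with $\nabla\phi_n=v$. Moreover:*

*(a) If $\lambda'$ is admissible and has objective value $J$ in (1), then*
$$\phi_n(w)\ge J+\tfrac12\|v(w)-V_n(\lambda')\|^2+\tfrac1{2\omega}\|\lambda(w)-\lambda'\|^2 .$$
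*In particular, $\|v\|^2+\|\lambda\|^2/\omega\le2\phi_n$.*

*(b) When $w$ changes by $\Delta w$, we have $\|\Delta v\|^2+\|\Delta\lambda\|^2/\omega\le\langle\Delta w,\Delta v\rangle$. Hence $v$, $h$ and $\lambda/\sqrt\omega$ are $1$-Lipschitz, and $0\preceq\nabla v\preceq I$ almost everywhere.*

*(c) If $\|v(w)\|<R$, then $\phi_n(w)-\phi_{n-1}(w)\ge\frac\omega2\langle x_n,h(w)\rangle^2$.*

*Proof.* Appending a zero coefficient preserves admissibility, which gives monotonicity. Part (a) is first-order optimality for a concave quadratic on a convex set. Adding (a) at two points gives (b). In (c), the last constraint is slack, so the last coefficient equals $\omega\langle x_n,h(w)\rangle$. Apply (a) to the previous maximizer with a zero appended. ∎

Summation by parts gives, for any coefficients on any window of the phase,

$$M_nV_n(\lambda)=\sum_i\lambda_iM_ix_i+\sum_{i<n}(M_{i+1}-M_i)V_i(\lambda), \tag{6}$$

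where both sums run over the window. With sums over the whole phase, define

$$\alpha(a)^2=\sum_i\langle a,M_ix_i\rangle^2,\qquad\gamma(a)=\sum_i\|(M_{i+1}-M_i)a\|.$$

Since $\|(M-M_n)a\|\le\gamma(a)$, equation (6) implies

$$|\langle Ma,V_n(\lambda)\rangle|\le\alpha(a)\|\lambda\|+2R\gamma(a)\quad\text{for admissible }\lambda. \tag{7}$$

If $a$ is random with $\mathbb E\,aa^\top\preceq\sigma^2I$, then

$$\mathbb E\,\alpha(a)^2\le\sigma^2\varepsilon,\qquad\mathbb E\,\gamma(a)^2\le\sigma^2\varepsilon^2. \tag{8}$$

Splitting $w=Q_1w+Mw$ in (1) and using (7), we also get

$$\phi_n(w)\le\tfrac12\|Q_1w\|^2+\tfrac\omega2\alpha(w)^2+2R\gamma(w). \tag{9}$$

**Lemma 7.** *The total update cost of the opening tracker is $\lesssim m$. That of the main tracker, between two restarts, is $\lesssim m^{3/4}$, provided that*

$$\mathrm{tr}(M\Pi_{\mathcal G})\le\sqrt m\quad\text{and}\quad\dim\mathcal G\ge m-\sqrt m/\tau^6. \tag{10}$$

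*Proof.* Under (10), $\mathrm{tr}(Q_1\Pi_\perp)=m-\dim\mathcal G+\mathrm{tr}(M\Pi_{\mathcal G})\le2\sqrt m/\tau^6$. By (8) and (9), $\mathbb E\phi_n\le\bar\Phi$, where $\bar\Phi=2m$ for the opening tracker and $\bar\Phi=2m/\tau^6$ for the main tracker. Poincaré gives $\|\phi_n\|_{L_2}\le\bar\Phi+R\beta$. By Lemma 6 and concentration, $\|v\|\le\sqrt{2\bar\Phi}+\beta\sqrt\Lambda<R$ with high probability.

Write $w=\Sigma^{1/2}g$, where $\Sigma\succeq I$ is the tracker's covariance. Integration by parts gives $\Sigma^{1/2}F\Sigma^{1/2}=\mathbb E[\phi_n(w)(gg^\top-I)]$. By (5) and monotonicity, up to negligible terms,

$$\|\Delta A\|_F\le\frac\Lambda\beta\,\mathbb E(\phi_n-\phi_{n-1}).$$

Also $A^\top x_n=\beta^{-2}\,\mathbb E[\Pi_\perp w\langle x_n,h(w)\rangle]$. Bessel's inequality and Lemma 6(c) give $\|A^\top x_n\|^2\le2\beta^{-2}\,\mathbb E(\phi_n-\phi_{n-1})$, again up to negligible terms. Both bounds telescope, to a total of $O(\Lambda\bar\Phi/\beta)$. ∎

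**Lemma 8.** *Let $g$ be standard Gaussian on $\mathcal G_0$. From the round in which $\mathcal G_0$ is chosen, the following holds with high probability: $g=V_n(\lambda)$ for coefficients on the whole phase with $\|\lambda\|\le\rho$ and $\max_i\|V_i(\lambda)\|\le\rho$. Moreover, $\mathrm{tr}(M\Pi_{\mathcal G_0})\le\sqrt m$.*

*Proof.* Consider the last state of the opening tracker. The matrix $F$ preserves $\mathcal G_0$, and its inverse there has norm at most $2$. Take

$$\lambda=\mathbb E_w[\lambda(w)w^\top]\,F^{-1}g .$$

Its final partial sum is $FF^{-1}g=g$. By Bessel's inequality, the linear maps sending $g$ to $\lambda$ and to each $V_i(\lambda)$ have Frobenius norm at most $2\Lambda\sqrt m$. Concentration and a union bound prove the first claim. In later rounds we append zeros.

By (7) and (8), $\mathrm{tr}(M\Pi_{\mathcal G_0})=\mathbb E\langle Mg,g\rangle$ is at most $\rho(\sqrt\varepsilon+2\varepsilon)$ plus a negligible term. This is at most $\sqrt m$. ∎

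Define the *deficiency* of $\mathcal G$ as the largest dimension of a subspace of $\mathrm{range}(M)$ on which $\|\Pi_\perp a\|\le\tau\|a\|$. By Lemma 8, the deficiency of $\mathcal G_0$ is at most $2\sqrt m$.

**Lemma 9.** *Suppose that (10) holds in layer $\ell$ and that the deficiency of $\mathcal G$ is at most $2\ell$. Then (T1) and (T2) hold just after each restart, and the layer has $\lesssim m^{1/4}$ restarts.*

*Proof.* We show that both conditions hold whenever the benchmark has moved at most $\varepsilon\beta/R$ inside the tracker's window. Since the windows are disjoint, there are then at most $1+R/\beta\lesssim m^{1/4}$ restarts.

For a unit vector $a'\in\mathcal G^\perp$, consider the coefficients

$$\beta^{-2}\,\mathbb E[\lambda(w)\langle w,a'\rangle]=\mathbb E\,\partial_{a'}\lambda(w).$$

They have norm at most $1$ by Lemma 6(b). Their partial sums have norm at most $R/\beta$, and the final sum is $Fa'$. Equation (6) and $\|M-M_n\|\le\varepsilon$ give

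$$\|MF\Pi_\perp\|\le\sqrt\varepsilon+2\varepsilon\le3\tau^3 .$$

There is a subspace of $\mathrm{range}(M)$ of codimension at most $2\ell$ on which $\|\Pi_\perp a\|\ge\tau\|a\|$. On it, $\|A^\top a\|\ge(\tau-3\tau^3)\|a\|$. This proves (T1).

By (10), there is also a subspace of $\mathrm{range}(M)$ of codimension at most $16\sqrt m/\tau^2$ on which $\|\Pi_{\mathcal G}a\|\le\tau\|a\|/4$. Take a unit vector $a$ in it and let $a'=\Pi_\perp a$. Then

$$\|Fa'\|^2\le\langle a',Fa'\rangle\le3\tau^3+\tfrac\tau4\|Fa'\|.$$

So $\|Fa'\|\le\tau/2\le\tau\|a'\|$. Since $\Pi_\perp$ is injective on this subspace, (T2) follows. ∎

## C The Pool

Fix a layer $\ell\ge1$. Here $w$ is standard Gaussian and $\mathcal G\subseteq\mathcal G_0$. Note that $r^2\ge\sqrt m$ and $r\ge\Lambda^2/6$. Every list point lies in $\mathcal G$ and has squared norm in $[1-\tau^2,1]$.

Define the *response* and the potential by

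$$e(y,w)=\frac{h(w+ry)-h(w)}r,\qquad\Psi=\mathbb E\log\sum_y\pi(y)\exp\Big(\frac b{r^2}u_n(y,w)\Big).$$

By Lemma 6, $\|e\|\le1$. Also $\nabla_wu_n(y,w)=r\,e(y,w)-v(w)$. Therefore

$$\nabla_w\log\mu_w(y)=\kappa\big(e(y,w)-\mathbb E_{\mu_w}e\big),\qquad X=\mathbb E\,\mathrm{Cov}_{\mu_w}(e,z). \tag{11}$$

In particular, $\log\mu_w(\mathcal A)$ is $2\kappa$-Lipschitz in $w$ for every set $\mathcal A$ of positive weight.

### C.1 Scores and responses

**Lemma 10.**

*(a) At all times, $|\Psi-\log\sum_y\pi(y)|\le15b$, provided some weight is positive.*

*(b) With high probability, $\|v(w+ry)\|<\rho$ for all $\|y\|\le1$.*

*(c) If $\mathrm{dist}(y,\mathcal S_n)\le\delta$, then $\|e(y,w)-y\|\le4\delta$ for every $w$.*

*(d) The first list has at most $e^{r^2/100}$ points.*

*Proof.* By (8) and (9), $\mathbb E\phi_n\le m/2+\sqrt m$. Thus $\|v(w)\|\le\rho/2$ with high probability. Since $v$ is $1$-Lipschitz and $r\le\rho/4$, part (b) follows.

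Let $g=\Pi_{\mathcal G_0}w$. By Lemmas 8 and 6(a), and because $\rho^2/(2\ell)=8r^2$, with high probability

$$\phi_n(w)\ge\tfrac12\|g\|^2-8r^2+\tfrac12\|v(w)-g\|^2 .$$

Hence $|\mathbb E\phi_n-m/2|\le9r^2$ and $\mathbb E\|v(w)-g\|\le5r$. The function $\phi_n$ is convex with $1$-Lipschitz gradient. So for $y\in\mathcal G_0$ with $\|y\|\le1$,

$$\big|u_n(y,w)-m/2+\phi_n(w)\big|\le r|\langle w-v(w),y\rangle|+\frac{r^2}2\le r\|g-v(w)\|+\frac{r^2}2 .$$

The last bound is uniform in $y$, and (a) follows.

For (c), choose a cheap $a$ with $\|y-a\|\le\delta+\tau$. Compare the maximizers at $w+ra$ and at $w$. Half their difference is admissible, so Lemma 6(b) and (2) give

$$\|\Delta v\|^2+\frac{\|\Delta\lambda\|^2}\ell\le r\tau^2\Big(2r+\frac{\|\Delta\lambda\|}{\sqrt\ell}\Big).$$

Thus $\|\Delta v\|\le2\tau r$, and

$$\|e(y,w)-y\|=\|v(w+ry)-v(w)\|/r\le\delta+3\tau\le4\delta .$$

For (d), Lemma 8 and (2) give $\mathbb E\sup_{a\text{ cheap}}\langle g,a\rangle\le6\tau^2r$. By Jensen's inequality, the same bound holds for $\mathbb E\sup_{y\in\mathcal S_n}\langle g,y\rangle$. Sudakov's inequality yields a $\tau$-net of size $\exp(O(\tau^2r^2))$. Adding negatives at most doubles it. ∎

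### C.2 Frozen pools have few clusters

**Lemma 11.** *Suppose that $\mathrm{tr}\,C\le2500\delta^2$ and $\delta\le1/100$. Then $\kappa>1/2$. The heavy points have $\bar\mu$-mass at least $1/2$, and a promotion adds at most $2e^{20\kappa^2}$ points to $\mathcal Y'$.*

*Proof.* All operations preserve $\pi(-y)=\pi(y)$, and $u_n(-y,-w)=u_n(y,w)$. So $\bar y(w)=\mathbb E_{\mu_w}y$ has mean zero. By (11), $\|\nabla\bar y\|_F\le\kappa$. Poincaré gives

$$\mathrm{tr}\,C\ge1-\tau^2-\mathbb E\|\bar y\|^2\ge1-\tau^2-\kappa^2,$$

which forces $\kappa>1/2$.

Let $\mathcal B_y$ be the ball of radius $200\delta$ around $y$. Let $E_y$ be the set of $w$ with $\mu_w(\mathcal B_y)\ge1/2$. Draw $w$, and then draw $y,y'$ independently from $\mu_w$. Since $\mathbb E\|y-y'\|^2=2\,\mathrm{tr}\,C$, we have $\Pr(y'\notin\mathcal B_y)\le1/8$. Hence $\Pr(w\in E_y)\ge3/4$.

Now fix a point $y$ of positive weight that is not heavy. By Jensen's inequality, $\mathbb E\log\mu_w(\mathcal B_y)\le-20\kappa^2$. Since $\log2\le4\kappa^2$, concentration gives $\Pr(E_y)\le e^{-32\kappa^2}$. Concentration applied to $\log\mu_w(y)$ gives $\|\mu_w(y)\|_{L_2}\le e^{4\kappa^2}\bar\mu(y)$. By Cauchy–Schwarz,

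$$\sum_{y\text{ not heavy}}\mathbb E\big[\mu_w(y)\mathbf 1_{E_y}\big]\le e^{-12\kappa^2}<\tfrac14 .$$

So the heavy points have mass at least $1/2$. Finally, heavy points at distance above $400\delta$ have disjoint balls, each of mass at least $e^{-20\kappa^2}$. ∎

### C.3 Progress of levels and layers

**Lemma 12.** *A layer has at most $\log_2\Lambda$ levels. Every level satisfies $|\mathcal Y|\le e^b$, $\Lambda\le b\le r^2/100$ and $\delta\le\Lambda^{-3}$. Within a level:*

- *the total decrease of $\Psi$ caused by new data is at most $32b$;*
- *there are at most $65b$ promotions;*
- *there are at most $b/(9\delta^2)$ penalties.*

*Proof.* We argue by induction over levels, starting from Lemma 10(d).

New data, pruning, penalties and promotions can only lower $\Psi$. By Lemma 10(a), $\Psi\le16b$ initially, and $\Psi\ge-16b$ as long as $\sum\pi\ge e^{-b}$. Data arrive only in such states, which proves the first item.

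A promotion lowers $\Psi$ by at least the $\bar\mu$-mass removed, which is at least $1/2$. A penalty lowers it by at least $\frac12\mathbb E_{\bar\mu}\|\Pi_{\mathcal H}y\|^2\ge625\delta^2/2$, since $1-e^{-t}\ge t/2$ on $[0,1]$. Allowing for the last operation gives the two counts.

By Lemma 11, $|\mathcal Y'|\le130b\,e^{20\kappa^2}\le e^{b'}$, where $b'=20b^2/r^2+\Lambda$ is the next size parameter. Either $b'\le2\Lambda\le r/2$, or

$$40b'/r^2\le(40b/r^2)^2 .$$

Initially $40b/r^2=0.4$. A level with $b\le r/2$ has no promotions by Lemma 11, so it is the last one. There are therefore at most $\log_2\log_2r+2\le\log_2\Lambda$ levels. Since $401<2^9$, we always have $\delta\le\Lambda^9\tau=\Lambda^{-3}$. ∎

**Lemma 13.** *In every layer $\ell$, including $\ell=0$, condition (10) holds and the deficiency of $\mathcal G$ is at most $2\ell$.*

*Proof.* By Lemma 12, the matrix $\bar\Pi$ of a level satisfies $\|\bar\Pi\|\le1/(9\delta^2)$ and $\mathrm{tr}\,\bar\Pi\le k/(9\delta^2)$. So a level adds at most $k/\tau^2$ dimensions to $\mathcal E$. A phase has at most $\Lambda^2$ levels, and $\Lambda^2k/\tau^2\le\sqrt m/\tau^6$. Together with Lemma 8, this proves (10).

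The deficiency bound holds in the first layer. We show that when layer $\ell\ge1$ ends, the new subspace has deficiency less than $\ell$.

Let $n$ be the round in which the layer ends, and fix $y^*\in\mathcal S_n$. This point belongs to all earlier sets $\mathcal S_i$ of the layer, so the first list has a point within $\tau$ of it. Consider any level whose list has a point $y$ within $\delta$ of $y^*$. Then $y$ is never pruned. When the level ends, $\pi(y)<e^{-b}$, and there are two cases.

- The point $y$ was heavy in some promotion. Then the next list has a point within $401\delta$ of $y^*$.
- Its weight fell through penalties alone, so $y^\top\bar\Pi y\ge1$. Then $1\le\frac12+\|\Pi_{\mathcal E}y\|^2/(9\delta^2)$. This gives $\|\Pi_{\mathcal E}y\|>2\delta$ and $\|\Pi_{\mathcal E}y^*\|>\delta\ge\tau$.

The last level has an empty next list, so the second case occurs at some level. Thus every cheap vector $a$ has $\|\Pi_{\mathcal E}a\|>\tau$.

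Suppose that $\mathcal G\cap\mathcal E^\perp$ has deficiency at least $\ell$. Apply (8) to a uniformly random unit vector in an $\ell$-dimensional subspace witnessing this. We obtain a unit vector $a\in\mathrm{range}(M)$ with

$$\alpha(a)+\gamma(a)\le2\tau^3/\sqrt\ell,\qquad\|\Pi_\perp a\|\le\tau,\qquad\|\Pi_{\mathcal E}a\|\le\tau .$$

Since $M$ is a projector, $Ma=a$. By (7), $\langle a,V_n(\lambda)\rangle\le2\tau^3(\|\lambda\|/\sqrt\ell+8r)$ for all admissible $\lambda$. So $a$ is cheap, a contradiction. ∎

### C.4 Choosing the labels

**Lemma 14.** *When Algorithm 2 reaches rule 4, there are labels with $\|z(y)\|\le\sqrt{3m\ell\Lambda}$ for which*

$$\|X\|\le3\quad\text{and}\quad s_{d-m+\ell}([A,X])\ge2\zeta .$$

*Proof.* Conditions (T1) and (T2) hold by Lemmas 9 and 13. Let $\mathcal K$ be the span of the left singular vectors of $A$ with singular value at least $\tau/2$. If $\dim\mathcal K\ge d-m+\ell$, take zero labels. Otherwise

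$$d-m-2\ell\le\dim\mathcal K<d-m+\ell .$$

*Step 1: $\mathcal K$ is almost orthogonal to $\mathcal G$.* For $a$ in the subspace of (T2), we have $\|a-Aa\|\le\tau\|a\|$. Hence $\|a-\Pi_{\mathcal K}a\|\le\frac32\tau\|a\|$, and so $\|\Pi_{\mathcal G}\Pi_{\mathcal K}a\|\le2\tau\|\Pi_{\mathcal K}a\|$. Therefore $\Pi_{\mathcal G}\Pi_{\mathcal K}$ has at most $16\sqrt m/\tau^2+\ell\le k$ singular values above $2\tau$.

*Step 2: the response has substantial mass outside $\mathcal K$.* Let

$$B=\mathbb E\,\mathrm{Cov}_{\mu_w}(e,y),\qquad B'=(I-\Pi_{\mathcal K})B .$$

Then $\|B\|_1\le1$ and $\mathrm{rank}\,B\le m$. After pruning, Lemma 10(c) gives $\|B-C\|_1\le4\delta\sqrt{\mathrm{tr}\,C}$.

The matrix $C$ is supported on $\mathcal G$. Since rule 2 did not apply, its top $k$ eigenvalues sum to at most $625\delta^2$. By Step 1, $\mathrm{tr}(\Pi_{\mathcal K}C)\le4\tau^2+625\delta^2$. Hence the singular values of $(I-\Pi_{\mathcal K})C$ beyond the $k$-th sum to at least $\mathrm{tr}\,C-1254\delta^2$. Since rule 3 did not apply, $\mathrm{tr}\,C>2500\delta^2$. By Mirsky's inequality,

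$$\sum_{i>k}s_i(B')\ge\mathrm{tr}\,C-1254\delta^2-4\delta\sqrt{\mathrm{tr}\,C}\ge\tau^2 .$$

So some $p$ with $k<p\le m$ has $s_p(B')\ge\tau^2/(p\Lambda)$. At most $p/2$ singular values of $B$ exceed $2/p$. There is therefore a subspace $\mathcal U$ of dimension at least $p/2\ge3\ell$ on which

$$\|pBa\|\le2\|a\|,\qquad\|pB'a\|\ge(\tau^2/\Lambda)\|a\| .$$

*Step 3: small labels.* Let $\Gamma$ consist of $3\ell$ uniformly random orthonormal columns in $\mathcal U$. For each $y$, concentration on the sphere gives $\|\Gamma^\top y\|\le\sqrt{3\ell\Lambda/p}$ with high probability. Fix a $\Gamma$ for which this fails on a set of $\bar\mu$-mass at most $N^{-200}$. Put $z(y)=0$ on that set and $z(y)=p\,\Gamma^\top y$ elsewhere. The label bound holds because $p\le m$.

By (11), $\|X-pB\Gamma\|\le2pN^{-200}$. Thus $\|X\|\le3$, and $\|(I-\Pi_{\mathcal K})Xa'\|\ge\tau^2\|a'\|/(2\Lambda)$ for all $a'\in\mathbb R^{3\ell}$.

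*Step 4: joint conditioning.* Take $a$ in the right singular space of $A$ corresponding to $\mathcal K$, and let $o=Aa+Xa'$. Then

$$\|a'\|\le2\Lambda\|o\|/\tau^2,\qquad\|a\|\le\tfrac2\tau\big(\|o\|+3\|a'\|\big).$$

So $\|o\|\ge\frac{\tau^3}{16\Lambda}\|(a,a')\|\ge2\zeta\|(a,a')\|$. These pairs form a space of dimension $\dim\mathcal K+3\ell\ge d-m+\ell$. ∎

### C.5 The cost of a level

**Lemma 15.** *The total update cost of $X$ during a level is $\lesssim m$.*

*Proof.* Let $\bar z=\sqrt{3m\ell\Lambda}$. Consider a data update, during which weights and labels are fixed. Let $W(w)$ and $W'(w)$ be the normalizing sums of $\mu_w$ before and after it, and let $\mu'_w$ be the new distribution. The decrease of $\Psi$ is $D=\mathbb E\log(W/W')$. We omit negligible terms.

All scores decrease, so $\mu_w\ge(W'/W)\mu'_w$ pointwise. Hence $\sum_y|\mu_w(y)-\mu'_w(y)|\le2\log(W/W')$. By (3) and (5),

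$$\|\Delta X\|_F\le2\Lambda\bar zD/\kappa .$$

By Lemma 12, these terms sum to at most $64\Lambda\bar zb/\kappa=64\Lambda\bar zr\lesssim m$.

For the loss, evaluate $h$ after the update and let $\xi=\mathbb E_w\mathbb E_{y\sim\mu'_w}\langle x_n,h(w+ry)\rangle^2$. By Jensen's inequality and Lemmas 6(c) and 10(b),

$$D=\mathbb E\log\mathbb E_{\mu'_w}\exp\Big(\frac b{r^2}(\phi_n-\phi_{n-1})(w+ry)\Big)\ge\frac{b\ell}{2r^2}\,\xi .$$

The vector $h(w)$ does not depend on $y$, so it drops out of the covariance in (11). Cauchy–Schwarz then gives

$$\|X^\top x_n\|^2\le\bar z^2\xi/r^2\le2\bar z^2D/(b\ell).$$

These terms sum to at most $64\bar z^2/\ell\lesssim m$. ∎

## D Upper Bound

*Proof of Theorem 1.* We first check that $s_{d-m}(Y)\ge\zeta$ at the end of every round. While the opening tracker runs, $s_{d-m}(A)\ge1/2$. In layer $0$, the claim follows from (T1). In the other layers it follows from step 5 and Lemma 14. Each refresh terminates by Lemma 12.

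Next we bound, within one phase, the update costs and the Frobenius length of all other changes to $Y$.

*Trackers.* By Lemmas 7, 9 and 13, the update costs of $A$ total $\lesssim m+\Lambda\cdot m^{1/4}\cdot m^{3/4}\lesssim m$. A restart returns $A$ to its initial value, so it costs no more than the movement since the previous restart. Each of the at most $\Lambda$ changes of $\mathcal G$ costs at most $\sqrt m$ more.

*Pool updates.* By Lemmas 12 and 15, the update costs of $X$ total $\lesssim m$.

*Refreshes.* Consider a matrix $X$ installed in layer $\ell$. Installing it costs at most $3\sqrt{3\ell}$. Removing it costs at most the same amount plus its movement in between.

At installation, $s_{d-m+\ell}(Y)\ge2\zeta$. At the next refresh, $s_{d-m}(Y)<\zeta$. By Mirsky's inequality, $Y$ has moved at least $\zeta\sqrt\ell$ in between, through updates and restarts already counted. So the refreshes cost at most $O(1/\zeta)$ times that movement, plus $O(\sqrt m)$ for the last one.

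*End of the phase.* The last round contributes at most $1$ to the loss term of Lemma 5. Resetting $Y$ costs no more than its earlier movement in the phase.

By (4) and Lemma 5, $L_{N,Alg}\lesssim m\cdot(\text{number of phases})$. The completed phases are disjoint intervals, and every offline solution pays more than $\varepsilon$ within each. So there are at most $1+L_N^*/\varepsilon$ phases. ∎

*Proof of Corollary 2.* Feed each request to TRAP $N$ times, using horizon $N^2$. The benchmark for this sequence is at most the paging optimum.

Among the $N$ projectors played against $x_n$, take one with the least loss $\theta_n^2$. Rotate it by Frobenius distance $\sqrt2\theta_n$ so that its range contains $x_n$, and use it to serve the request. The total movement is at most that of TRAP plus $2\sqrt2\sum_n\theta_n$. Since $\theta_n\le N\theta_n^2+1/N$, the sum $\sum_n\theta_n$ is at most the loss of TRAP plus $1$. ∎

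## E Lower Bounds

Both constructions use only the first $m+1$ coordinates. This space always contains a unit vector orthogonal to the learner's subspace.

*Proof of Proposition 3.* Always request such a vector. The learner loses $1$ in each round. On $\mathbb R^{m+1}$, the matrix $\sum_nx_nx_n^\top$ has an eigenvalue at most $N/(m+1)$. The benchmark leaves out the corresponding eigenvector.

In paging, each such request forces the learner to move at least $1$. The benchmark serves $m$ consecutive requests with one hyperplane of $\mathbb R^{m+1}$, and a change of hyperplane costs at most $\sqrt2$. ∎

*Proof of Theorem 4.* Let $q=\lceil m/2\rceil$ and $q'=m+1-q\ge m/2$. Write $\mathbb R^{m+1}=\mathbb R^q\oplus\mathbb R^{q'}$. The sequence has $T$ blocks of $2q^2$ rounds, followed by zero vectors.

*The learner.* Write $H=I-P$ for the complement of the learner's current projector. At the start of a block, choose a unit vector $a=(a_1,a_2)\in\mathbb R^{m+1}$ with $Ha=a$. For $i=1,\dots,q$, request $2q$ copies of

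$$x^{(i)}=\frac23\Big(e_i+\frac{\sigma_i}{2q}\,a\Big),$$

where $e_i$ is the $i$-th coordinate vector. By the triangle inequality, we can choose the sign $\sigma_i$ so that $\|Hx^{(i)}\|\ge\|Ha\|/(3q)$ for the matrix $H$ used on the first copy.

If the learner moves a total distance $t$ during these copies, it pays at least

$$t+2q\,(\|Hx^{(i)}\|-t)_+^2\ge\|Hx^{(i)}\|-\frac1{8q}.$$

Let $K$ be its cost in the block. Then $\|Ha\|\ge1-K$ throughout the block, so $K\ge(1-K)/3-1/8$. This gives $K\ge1/8$.

*The fractional benchmark.* We specify $Q=I-M$ on $\mathbb R^{m+1}$ and set $Q=0$ on the other coordinates. Between blocks, $M=M_0=\Pi_{\mathbb R^{q'}}/q'$.

The requests of a block span $\{(y,\langle\nu,y\rangle a_2):y\in\mathbb R^q\}$, where

$$\nu=\frac{\sigma}{2q+\langle\sigma,a_1\rangle},\qquad\|\nu\|\le\frac1{\sqrt q}.$$

This span is the image of $\mathbb R^q$ under a plane rotation $U$ by an angle at most $1/\sqrt q$. The benchmark moves to $M=UM_0U^\top$, which has zero loss on the block, and then moves back. Its cost is at most

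$$4\|U-I\|_F\|M_0\|\le\frac{4\sqrt2}{q'\sqrt q}\le16\,m^{-3/2}$$

per block. Summing over the $T$ blocks completes the proof. ∎
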